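\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example*}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\gap}{\mathcal{E}_n}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\lp}{\underline{p}}
\newcommand{\ind}{\mathbf{1}}

\title{Two Iterates Suffice: Dimension-Free Generalization Bounds\\ from Lower Tail Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
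\maketitle

\begin{abstract}
Hodgkinson, \c{S}im\c{s}ekli, Khanna and Mahoney bounded the largest generalization gap along an optimizer trajectory using the lower tail exponent $\alpha$ of the transition kernel. Their bound depends on the ambient dimension. Like its information-theoretic successors, it also pays for the information that the whole trajectory holds about the data. We remove the dimension and replace the whole trajectory by two of its points. The resulting bound has order $\sqrt{(\alpha+J)/n}$, where $J$ is the R\'enyi information in two randomly sampled iterates. It rests on a chaining inequality in which the majorizing measure may depend on the data, and on a kernel estimate that involves only the visited points and allows any step size schedule. The bound is optimal up to a constant, and two iterates are necessary: with the information in one iterate, the optimal rate is $\sqrt{\alpha\log(n/\alpha)/n}$, even if every iterate is independent of the data. For Langevin-type optimizers with weight decay, we obtain trajectory-wide bounds that depend only logarithmically on the training time.
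\end{abstract}

\section{Introduction}

A stochastic optimizer produces a path $(W_t)$ of weights in $\R^D$, and the point finally kept is often chosen by looking at the training data. It is therefore useful to control the \emph{accumulated generalization gap}
\begin{equation}\label{eq:acc}
\sup_{t<T}|\gap(W_t)|,\qquad \gap(w)=\risk_n(w)-\risk(w),
\end{equation}
where $\risk_n$ is the empirical risk on a sample $X$ of size $n$ and $\risk$ is the population risk. \citet{simsekli} related \eqref{eq:acc} to the fractal dimension of a continuous-time path. \citet{hskm} developed a theory that also covers discrete time. For bounded Lipschitz losses, their Theorem~1 bounds \eqref{eq:acc}, with probability $1-\delta$, by a multiple of
\begin{equation}\label{eq:old}
\frac{\gamma_2^\rho(\W)+\sqrt{I_\infty(X,\W)+\log(1/\delta)}}{\sqrt n}.
\end{equation}
Here $\W$ is the set of visited points, $\gamma_2^\rho$ is a normalized Fernique--Talagrand (FT) functional, and $I_\infty$ is the total mutual information. Their Theorem~2 and Corollary~2 then bound $\E\gamma_2^\rho(\W)$ through the probability that the optimizer stays in a small ball.

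Both terms of \eqref{eq:old} cause difficulty. The kernel estimate of the first term is at least of order $\sqrt D$. It also requires a time-homogeneous kernel and takes a supremum over all starting points in $\R^D$. \citet{hskm} leave open whether the dimension can be removed and whether step size schedules can be treated. The second term measures what can be learned about the data by watching the entire run. A long run may reveal the sample even though any few of its iterates reveal very little.

\subsection{Contributions}

Our main result is summarized below. Its precise form is Corollary~\ref{cor:tail}, together with Theorem~\ref{thm:lower} and Proposition~\ref{prop:one}.

\begin{theorem*}[Informal]
Suppose that, after visiting a point, the optimizer typically spends at least a fraction of order $r^\alpha$ of its time within distance $r$ of that point. Then \eqref{eq:acc} is at most of order $\sqrt{(1+\alpha+J)/n}$, in every dimension. Here $J$ is the R\'enyi information about the data in \emph{two} iterates, observed at independent uniform times. The statement is false for one iterate.
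\end{theorem*}

The argument has three parts.
\begin{enumerate}
\item \emph{Information.} Theorem~\ref{thm:main} allows any data-dependent majorizing measure, at the cost of the information in two draws from it. It contains \eqref{eq:old} as a special case, needs only square-integrable losses, and gives fast rates at zero training loss.
\item \emph{Transition kernel.} Theorem~\ref{thm:kernel} bounds the FT functional for any adapted process, with no dependence on $D$. This answers the two questions above. For random walks the bound is two-sided.
\item \emph{Optimality.} Theorem~\ref{thm:lower} shows that the rate is attained, that two iterates cannot be replaced by one, and that for $\alpha>2$ R\'enyi information cannot be replaced by Shannon information.
\end{enumerate}

\subsection{Related Work}

\paragraph{Bounds over trajectories.}
The geometric term in \eqref{eq:old} has since been replaced by data-dependent dimensions \citep{dupuis23} and by topological quantities \citep{andreeva}. \citet{dupuis24} reduced the information term to the log-density of the random set $\W$ against a prior on sets. That term still concerns the whole set. \citet{tuci} avoid information terms by assuming stability, which is a different hypothesis from ours. See \citet{leroux} for a survey.

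\paragraph{Mutual information and chaining.}
The single-point bound of \citet{xuraginsky} was combined with chaining by \citet{asadi}, following PAC-Bayesian work of \citet{audibert}. Change of measure by H\"older's inequality is used by \citet{begin} and \citet{esposito}. Closest to our technique are \citet{chu}, who bound the gap of an algorithm's output through a chain of couplings, paying a density ratio for the pair at each link. Here a single law on pairs serves all scales and all points at once.

\paragraph{Pointwise majorizing measures.}
Our chaining step is the averaging argument of \citet{grr}, in the metric form familiar from \citet{fernique} and \citet{bednorz}. We claim no novelty for that step; see also \citet{xu26}. \citet[Theorem~2]{lixu} prove a pointwise bound in the same empirical--population metric that we use, for bounded losses and a measure chosen \emph{independently of the sample}. Their bound follows, up to constants, from the case $J=0$ of Theorem~\ref{thm:main}. Dependence on the sample is what lets us use a measure carried by the trajectory.

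\paragraph{Sojourn times.}
Counting the balls that a process visits by the time it spends in each is a classical method \citep{pruitt,liuxiao}, adapted to Markov chains by \citet{hskm}. Applying it to balls in place of cubes already removes the dimension. We add a stratification by the local size of the kernel, a lower bound on the occupation measure at all visited points, and a converse.

\section{Preliminaries}

\subsection{Background}
Let $X=(X_1,\dots,X_n)$ be iid with law $\mathcal D$. Write $Pg=\int g\,\dd\mathcal D$ and $P_ng=n^{-1}\sum_i g(X_i)$. The loss $\ell_w(x)=\ell(w,x)$ is jointly measurable, with $P\ell_w^2<\infty$ for each $w\in\R^D$. Thus $\risk(w)=P\ell_w$ and $\risk_n(w)=P_n\ell_w$. Put
\[
\|g\|_X^2=\tfrac12(P_ng^2+Pg^2),\qquad d(u,v)=\|\ell_u-\ell_v\|_X,\qquad s(w)=\|\ell_w\|_X .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trivial}
|\gap(u)-\gap(v)|\le 2d(u,v),\qquad |\gap(w)|\le 2s(w).
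\end{equation}
Closed balls are written $B^d_r(w)$ for $d$ and $B_r(w)$ for the Euclidean norm. The letter $K$ denotes universal constants, and all random elements take values in standard Borel spaces. Most of our corollaries use the assumption of \citet{hskm}:
\begin{equation}\label{eq:BL}
0\le\ell\le B,\qquad |\ell(u,x)-\ell(v,x)|\le L\|u-v\|. \tag{BL}
\end{equation}
Under \eqref{eq:BL} we always set $\rho=B/L$, which is the best choice in their theorem.

\subsection{Data-dependence with two-point information}
For $q\in(1,\infty)$ let $q'=q/(q-1)$, and let $D_q(\nu\|Q)=\frac1{q-1}\log\int(\dd\nu/\dd Q)^q\dd Q$ be the R\'enyi divergence. We write $I_1$ for Shannon mutual information. The total mutual information $I_\infty$ is the essential supremum of the log-density of a joint law against the product of its marginals.

\begin{definition}\label{def:J}
Let $\mu$ be a random probability measure on $\R^D$, which may depend on $X$ in any way. Conditionally on all other randomness, draw $w_1,w_2$ independently from $\mu$. For any fixed law $Q$ on pairs, we call
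\begin{equation}\label{eq:Jsimple}
J=D_q(\PP_{w_1,w_2|X}\,\|\,Q)
\end{equation}
a \emph{two-point information} of $\mu$ of order $q$. More generally, let $U$ be a random element such that $\PP_{X,U}$ has a density $e^{\iota}$ with respect to $\PP_X\otimes\pi$, for some law $\pi$. For any kernel $(Q_u)$ of laws on pairs, we give the same name to
\begin{equation}\label{eq:J}
J=\iota(X,U)+D_q(\PP_{w_1,w_2|X,U}\,\|\,Q_U).
\end{equation}
We assume $J<\infty$ almost surely. Unless stated otherwise, $q=2$.
\end{definition}

The case of main interest is \eqref{eq:Jsimple}, in which $U$ is constant. The general form lets us recover the earlier information terms.

\subsection{Normalized Fernique--Talagrand functional}
For $\rho>0$ and a nondecreasing function $p$ with values in $[0,1]$, define
\[
\mathcal I^\rho[p]=\frac1\rho\int_0^\rho\sqrt{\log\frac1{p(r)}}\,\dd r,\qquad
\Gamma^\rho(\mu,w)=\mathcal I^\rho[r\mapsto\mu(B_r(w))],\qquad
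\gamma_2^\rho(\W)=\inf_\mu\sup_{w\in\W}\Gamma^\rho(\mu,w),
\]
where $\mu$ ranges over probability measures on $\W$. A closed set with $\gamma_2^\rho(\W)<\infty$ is totally bounded, so we consider only compact sets. By Fatou's lemma, $\Gamma^\rho$ is jointly lower semicontinuous. Hence the supremum may be taken over any dense subset of $\W$, and the infimum is attained. We write $\mu_\W$ for a minimizer, chosen as a Borel function of $\W$ \citep[Corollary~1]{brown}.

\section{Main Results}

We begin with the chaining inequality. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $\mu$ be a random probability measure with two-point information $J$ of order $q$. There is a random variable $H\ge0$ with $\E e^{(H-J-1)/q'}\le1$ such that, for all $w\in\R^D$ and all $\varepsilon\ge0$,
\begin{equation}\label{eq:main}
|\gap(w)|\le 8\varepsilon+\frac{34}{\sqrt n}\int_{\min\{\varepsilon,s(w)\}}^{s(w)}\sqrt{H+2q'\log\frac1{\mu(B^d_r(w))}}\,\dd r .
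\end{equation}
In particular, $\E H\le\E J+1$, and $H\le J+1+q'\log(1/\delta)$ with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}\label{cor:FT}
Assume \eqref{eq:BL}, and let $J$ be a two-point information of $\mu$. With probability at least $1-\delta$, for all $w\in\R^D$,
\begin{align}
|\gap(w)|&\le\frac{KB}{\sqrt n}\Big(\Gamma^\rho(\mu,w)+\sqrt{J_++\log(e/\delta)}\Big),\label{eq:slow}\\
\risk(w)&\le2\risk_n(w)+\frac{KB}{n}\Big(\Gamma^{\rho/\sqrt n}(\mu,w)^2+J_++\log(e/\delta)\Big).\label{eq:fast}
\end{align}
Moreover, for any random compact set $\W$,
\begin{equation}\label{eq:mean}
\E\sup_{w\in\W}|\gap(w)|\le\frac{KB}{\sqrt n}\Big(\E\sup_{w\in\W}\Gamma^\rho(\mu,w)+\sqrt{1+\E J}\Big).
\end{equation}
\end{corollary}

To compare with \eqref{eq:old}, take $\mu=\mu_\W$, so that the geometric term is $\gamma_2^\rho(\W)$. The choice $U=\W$, $Q_U=\mu_\W\otimes\mu_\W$ gives $J=\iota(X,\W)$, which is the information term of \citet{dupuis24}. For $\pi=\PP_\W$, it is at most $I_\infty(X,\W)$ and has mean $I_1(X,\W)$. This recovers both inequalities in \citet[Theorem~1]{hskm}, up to an additive term $KB/\sqrt n$. A deterministic singleton $\W$ shows that this term is needed.

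The choice of a constant $U$ and $Q=\PP_{w_1,w_2}$ gives instead
\[
J\le I_\infty\big(X,(w_1,w_2)\big)\le I_\infty(X,\W),
\]
by data processing. The gain from using two points can be of order $n$. For a toy example, let $X,U_1,U_2$ be independent and uniform on $\{0,1\}^n$, and let $\mu$ be uniform on $\W=\{(1,U_1),(2,U_2),(3,U_1\oplus U_2\oplus X)\}$. Then $J=0$, while $I_1(X,\W)=n\log2$.

\subsection{Adapted stochastic optimizers}

We treat discrete and continuous time together. Time runs over $\{0,1,\dots\}$ or $[0,\infty)$, and $|A|$ denotes counting or Lebesgue measure accordingly. In discrete time, integrals over time are sums and the horizon $T>0$ is an integer. Let $(W_t)$ be adapted to a filtration $(\F_t)$ for which $X$ is $\F_0$-measurable, with c\`adl\`ag paths in continuous time. No Markov property is assumed.

Let $\T$ be the set of rational times in $[0,T)$. Let $\W$ be the closure of $\{W_t:t\in\T\}$, which contains $W_t$ for every $t<T$. Define the occupation measure and the sojourn fraction by
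\[
\mu_T=\frac1{2T}\int_{[0,2T)}\delta_{W_t}\,\dd t,\qquad
S_t(r)=\frac1T\big|\{u\in[t,t+T):W_u\in B_r(W_t)\}\big|.
\]
We use two conditional means of the sojourn fraction:
\[
p_t(r)=\E[S_t(r)\mid\F_t],\qquad \lp_t(r)=\big(\E[S_t(r)^{-1/2}\mid\F_t]\big)^{-2}.
\]
Both are computed from a fixed regular conditional law, so they are nondecreasing in $r$. Jensen's inequality gives $\lp_t\le p_t$. For a Markov optimizer with transition kernels $P_{t,u}$,
\[
p_t(r)=\frac1T\int_{[t,t+T)}P_{t,u}\big(W_t,B_r(W_t)\big)\,\dd u .
\]

\begin{theorem}\label{thm:kernel}
Let $\rho>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\[
\gamma_2^\rho(\W)\le K\Big(\sup_{t\in\T}\mathcal I^\rho[p_t]+\sqrt{\log(e/\delta)}\Big).
\]
Consequently, $\E\gamma_2^\rho(\W)\le K(1+\E\sup_{t\in\T}\mathcal I^\rho[p_t])$.
\item[(b)] With probability at least $1-\delta$, for all $t\in\T$ and $r\in(0,\rho]$,
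\begin{equation}\label{eq:occ}
\mu_T(B_r(W_t))\ge2^{-10}\delta^2(r/\rho)^2\,\lp_t(r/8)^5 .
\end{equation}
\item[(c)] Let $(W_t)$ be a random walk or L\'evy process with respect to $(\F_t)$, so that $p_t=p$ and $\lp_t=\lp$ are deterministic. Then $\lp(r)\ge p(r/8)/8$, and
\[
\tfrac12\mathcal I^\rho[p]-2\le\E\gamma_2^\rho(\W)\le K(1+\mathcal I^\rho[p]).
\]
\end{enumerate}
\end{theorem}

If the step law in (c) depends on the data, one conditions on $X$. For a homogeneous Markov process with averaged kernel $\bar P$, the bound of \citet[Theorem~2]{hskm} is
\[
\E\gamma_2^\rho(\W)\le\frac K\rho\int_0^\rho\sup_{x\in\R^D}\sqrt{\log\frac{3^{D+2}}{\bar P(x,B_r(x))}}\,\dd r .
\]
Part (a) implies this. It also drops the factor $3^D$, moves the supremum outside the integral, and restricts the supremum to visited points. The last change matters when there is drift: the displayed bound is infinite for an Ornstein--Uhlenbeck process.

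Part (b) says that the occupation measure is itself a majorizing measure. Two draws from it are two iterates at independent uniform times. Beyond random walks, $\lp_t$ can be bounded from the kernel as follows.

\begin{lemma}\label{lem:exit}
Fix $t$ and $r$, and let $\Lambda\ge1$ be $\F_t$-measurable. If $\PP(\|W_{t+u}-W_t\|>r\mid\F_t)\le\Lambda u/T$ for all $u<T$, then $\lp_t(r)\ge1/(8\Lambda)$.
\end{lemma}

\subsection{Lower tail behavior along the trajectory}

Say that a function $p$ has \emph{lower tail} $(\alpha,c)$, where $\alpha>0$ and $c\in(0,1]$, if $p(r)\ge c(r/\rho)^\alpha$ for all $r\in(0,\rho]$.

\begin{corollary}\label{cor:tail}
Assume \eqref{eq:BL}. Each of the following holds with probability at least $1-\delta$, simultaneously for all $(\alpha,c)$.
\begin{enumerate}
\item[(a)] Let $J$ be a two-point information of $\mu_T$. At every $t\in\T$ such that $\lp_t$ has lower tail $(\alpha,c)$,
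\begin{align}
|\gap(W_t)|&\le KB\sqrt{\frac{\alpha+J_++\log\frac e{c\delta}}n},\label{eq:tail}\\
\risk(W_t)&\le2\risk_n(W_t)+KB\,\frac{(1+\alpha)\log(en)+J_++\log\frac e{c\delta}}n.\label{eq:tailfast}
\end{align}
\item[(b)] Let $J$ be a two-point information of $\mu_\W$. If $p_t$ has lower tail $(\alpha,c)$ for all $t\in\T$, then \eqref{eq:tail} holds for all $t<T$.
\end{enumerate}
In either case, if the hypothesis holds almost surely for all $t\in\T$ with a fixed pair $(\alpha,c)$, then
\[
\E\sup_{t<T}|\gap(W_t)|\le KB\sqrt{\frac{\alpha+\log(e/c)+\E J}n}.
\]
\end{corollary}

In (a) the exponent may be random and may vary along the path, so each iterate is controlled by its own exponent. For random walks, Theorem~\ref{thm:kernel}(c) turns a lower tail $(\alpha,c)$ for $p$ into a lower tail $(\alpha,8^{-1-\alpha}c)$ for $\lp$. This changes only $K$.

Corollary~2 of \citet{hskm} approximates $m$ steps of the optimizer by a random walk whose averaged small-ball probability is at least $\bar c\,r^\alpha$ for $r<r_0$. Its main term is $K\sqrt{\alpha+\epsilon}/\rho_\epsilon$, and its proof takes $\rho_\epsilon\le(\bar c/3^{D+2})^{1/\epsilon}$. When $\bar c\le1$, that term is at least of order $\sqrt D$ for every $\epsilon$. For the same walk, with $T=m+1$, our function $p$ has lower tail $(\alpha,\bar c\min\{r_0,\rho\}^\alpha)$, and $D$ does not appear.

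\begin{example*}[Langevin-type optimizers]
Let $Z$ be an $(\F_t)$-Brownian motion, let $\lambda,\sigma>0$, and let
\begin{equation}\label{eq:sde}
\dd W_t=(b_t-\lambda W_t)\,\dd t+\sigma\,\dd Z_t,\qquad W_0=0,
\end{equation}
where $b$ is any progressively measurable drift with $\|b_t\|\le G$. For instance, $-b_t$ may be a clipped minibatch gradient or momentum vector, refreshed on an arbitrary step size schedule. Assume \eqref{eq:BL}, and put $A=e+T(\lambda+G/\rho+\sigma^2D/\rho^2)$. We show in Appendix~\ref{app:sde} that $\mu_T$ has a two-point information $J\le4G^2/(\lambda\sigma^2)$, whatever the value of $T$. We deduce that, with probability at least $1-\delta$,
\begin{equation}\label{eq:langevin}
\sup_{t<T}|\gap(W_t)|\le KB\sqrt{\frac{G^2/(\lambda\sigma^2)+\log(A/\delta)}n}.
\end{equation}
The trajectory-wide Langevin bounds of \citet{dupuis24}, which do not assume weight decay, grow like $\sqrt{T/n}$ or $T/n$. The reason is that divergence between path laws accumulates over time. For the last iterate, weight decay is known to stop this growth \citep{mou}. Inequality \eqref{eq:langevin} extends that benefit to the whole path, and it remains informative for horizons exponential in $n$.
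\end{example*}

\subsection{Optimality}

Call a data law, loss and optimizer \emph{$\alpha$-regular} if \eqref{eq:BL} holds with $B=L=1$ and, almost surely, every $\lp_t$ has lower tail $(\alpha,1/8)$. The dimension is unrestricted. Write $\mathcal G=\E\sup_{t<T}|\gap(W_t)|$.

\begin{theorem}\label{thm:lower}
There is a universal $K$ such that the following holds whenever $1\le\alpha\le n/K$ and $0\le I\le n$. In continuous time, and in discrete time for all large enough $T$, each of the following is realized by an $\alpha$-regular problem.
\begin{enumerate}
\item[(a)] $\mu_T$ has a two-point information $J\le I+3$, and $\mathcal G\ge K^{-1}\sqrt{(\alpha+I)/n}$.
\item[(b)] Every $W_t$ is independent of $X$, with a law not depending on $t$, and $\mathcal G\ge K^{-1}\sqrt{\alpha\log(n/\alpha)/n}$.
\item[(c)] $I_1(X,(W_t,W_u))\le2$ for all $t,u$, and $\mathcal G\ge K^{-1}n^{-1/\alpha}$.
\end{enumerate}
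\end{theorem}

Part (a) matches Corollary~\ref{cor:tail}. Part (b) shows that no measure of the dependence between the data and one iterate can take the place of $J$. Part (c) excludes Shannon information when $\alpha>2$. The rate in (b) is exact, by the next result.

\begin{proposition}\label{prop:one}
Assume \eqref{eq:BL}. Let $\pi$ be a fixed law on $\R^D$, and let $J_1=D_2(\E[\mu_T|X]\,\|\,\pi)$ be finite. Suppose that, almost surely, every $p_t$ has a fixed lower tail $(\alpha,c)$ with $\alpha\le n$. Then, with probability at least $1-\delta$,
\[
\sup_{t<T}|\gap(W_t)|\le KB\sqrt{\frac{\alpha\log(en/\alpha)+J_1+\log\frac e{c\delta}}n}.
\]
\end{proposition}

\section{Conclusion}

The accumulated generalization gap is controlled by the kernel at the visited points and by the information in two iterates. Neither the ambient dimension nor the information in the whole path is needed. Using one iterate in place of two multiplies $\alpha$ by $\log(n/\alpha)$, and this cannot be avoided.

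Two questions remain. First, $J$ may still be infinite for an optimizer without injected noise. Theorem~\ref{thm:main} permits a smoothed or quantized measure $\mu$, at the cost of the term $8\varepsilon$, but we have not estimated the resulting information for plain SGD. Second, the construction for Theorem~\ref{thm:lower}(b) uses a dimension exponential in $n$. We do not know whether one iterate suffices in moderate dimension or for smooth losses.

\appendix
\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:FT}}

The first lemma is an instance of the method of mixtures \citep{delapena}. We use the convention $0/0=0$.

\begin{lemma}\label{lem:self}
If $Pg^2<\infty$, then $\E\exp\big(n(P_ng-Pg)^2/(32\|g\|_X^2)\big)\le3^{1/4}$.
\end{lemma}
\begin{proof}
Assume $Pg^2>0$, the other case being trivial. Put $A=\sqrt n(P_ng-Pg)$, $V=4\|g\|_X^2$ and $v=2Pg^2$, so that $v\le V$ and $\E V=2v$. Let $X'$ be an independent copy of $X$. The variables $Y_i=(g(X_i)-g(X_i'))/\sqrt n$ are independent and symmetric. Since $\cosh y\le e^{y^2/2}$,
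\[
\E\exp\Big(\lambda\sum_iY_i-\frac{\lambda^2}2\sum_iY_i^2\Big)\le1\qquad(\lambda\in\R).
\]
Use $Y_i^2\le2(g(X_i)^2+g(X_i')^2)/n$, and then Jensen's inequality in $X'$. This gives $\E e^{\lambda A-\lambda^2V/2}\le1$. Integrating over $\lambda\sim N(0,1/v)$ yields
\[
\E\Big[\sqrt{\tfrac v{V+v}}\,e^{A^2/(2(V+v))}\Big]\le1 .
\]
By Cauchy--Schwarz, $\E e^{A^2/(4(V+v))}\le(\E\sqrt{(V+v)/v})^{1/2}\le3^{1/4}$. Finally, $4(V+v)\le32\|g\|_X^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
\Delta(u,v)=\frac n{32}\max\bigg\{\frac{(\gap(u)-\gap(v))^2}{d(u,v)^2},\frac{\gap(u)^2}{s(u)^2}\bigg\},\qquad
H=q'\log\iint e^{\Delta/q'}\dd\mu\,\dd\mu .
\]
Both are nonnegative, and finite by \eqref{eq:trivial}. For fixed $u,v$, Lemma~\ref{lem:self} gives $\E e^{\Delta(u,v)}\le2\cdot3^{1/4}\le e$.

\emph{Change of measure.} Let $\Pi=\PP_{w_1,w_2|X,U}$ and $Y=\int e^\Delta\dd Q_U$. The function $\Delta$ is determined by $X$. H\"older's inequality therefore gives
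\[
\E[e^{H/q'}\mid X,U]=\int e^{\Delta/q'}\dd\Pi\le Y^{1/q'}e^{D_q(\Pi\|Q_U)/q'}.
\]
Also $\E[Ye^{-\iota}]\le\int Y\,\dd(\PP_X\otimes\pi)\le e$, by Tonelli's theorem. Hence
\[
\E e^{(H-J)/q'}\le\E\big[(Ye^{-\iota})^{1/q'}\big]\le e^{1/q'}.
\]
The last two assertions of the theorem follow by Jensen's and Markov's inequalities.

\emph{Chaining.} The rest of the proof is deterministic, so the dependence of $\mu$ and $d$ on the data plays no role. For sets $C,C'$ of positive measure, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1{\mu(C)\mu(C')}\int_C\int_{C'}\sqrt\Delta\,\dd\mu\,\dd\mu\le\sqrt{H+q'\log\frac1{\mu(C)\mu(C')}}.
\end{equation}
It suffices to treat $\varepsilon>0$. By \eqref{eq:trivial}, we may assume $s(w)\ge2\varepsilon$. Let $\varphi(r)$ be the integrand in \eqref{eq:main}, which is nonincreasing, and assume that the integral is finite.

Put $r_j=2^{-j}s(w)$. Let $k\ge0$ be the largest integer with $r_{k+1}\ge\varepsilon$, so that $r_k<4\varepsilon$. For $j\le k$ the ball $C_j=B^d_{r_j}(w)$ has positive measure. Let $a_j$ be the $\mu$-average of $\gap$ over $C_j$. We have $s\le2r_0$ on $C_0$, and $d\le3r_j$ on $C_j\times C_{j-1}$. By \eqref{eq:jensen},
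\[
|a_0|\le2\sqrt{32/n}\;r_0\varphi(r_0),\qquad|a_j-a_{j-1}|\le3\sqrt{32/n}\;r_j\varphi(r_j)\quad(1\le j\le k).
\]
Moreover, $|\gap(w)-a_k|\le2r_k\le8\varepsilon$ and $r_j\varphi(r_j)\le2\int_{r_{j+1}}^{r_j}\varphi$. Summing, and using $6\sqrt{32}\le34$, proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:FT}]
Under \eqref{eq:BL}, $s(w)\le B$ and $B_{r/L}(w)\subset B^d_r(w)$. Take $\varepsilon=0$ and $q=2$ in \eqref{eq:main}. This gives
\[
|\gap(w)|\le\frac{34}{\sqrt n}\int_0^{s(w)}\sqrt{H+4\log\frac1{\mu(B_{r/L}(w))}}\,\dd r\le\frac{34B}{\sqrt n}\big(\sqrt H+2\Gamma^\rho(\mu,w)\big),
\]
which proves \eqref{eq:slow} and \eqref{eq:mean}.

For \eqref{eq:fast}, raise the upper limit of the integral to $s'=\max\{s(w),B/\sqrt n\}$. The integrand is nonincreasing, so its average over $[0,s']$ is at most its average over $[0,B/\sqrt n]$. Thus $|\gap(w)|\le as'/\sqrt n$, where $a=34(\sqrt H+2\Gamma^{\rho/\sqrt n}(\mu,w))$. Since $s^2\le B(\risk+\risk_n)/2$, at the point $w$ we have
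\[
\risk-\risk_n\le a\sqrt{\frac{B(\risk+\risk_n)}{2n}}+\frac{aB}n\le\frac{\risk+\risk_n}3+\Big(\frac{3a^2}8+a\Big)\frac Bn .
\]
Rearranging proves \eqref{eq:fast}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel} and Lemma~\ref{lem:exit}}

Fix $r,a>0$. Suppose that each $t\in\T$ is declared \emph{eligible} on some event in $\F_t$ on which $p_t(r)\ge a$. For a finite set $F\subset\T$, scan $F$ in increasing order. Select $t$ if it is eligible and $\|W_t-W_u\|>2r$ for all previously selected $u$. Let $\mathcal N_F$ be the set of selected times. Then $\{t\in\mathcal N_F\}\in\F_t$, and for each eligible $t\in F$, the point $W_t$ is within $2r$ of a selected point. Call a set \emph{$4r$-separated} if its pairwise distances exceed $4r$.

\begin{lemma}\label{lem:net}
We have $\E\,\#\mathcal N_F\le2/a$. If $N$ is the supremum of the cardinalities of the $4r$-separated subsets of $\{W_t:t\in\T\text{ eligible}\}$, then $\E N\le2/a$.
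\end{lemma}
\begin{proof}
The balls $B_r(W_t)$, $t\in\mathcal N_F$, are disjoint, and all the windows $[t,t+T)$ lie in $[0,2T)$. So $\sum_{t\in\mathcal N_F}S_t(r)\le2$, and
\[
a\,\E\,\#\mathcal N_F\le\sum_{t\in F}\E[\ind_{t\in\mathcal N_F}\,p_t(r)]=\E\sum_{t\in\mathcal N_F}S_t(r)\le2 .
\]
A ball of radius $2r$ contains at most one point of a $4r$-separated set. Hence such a set, if its times lie in $F$, has at most $\#\mathcal N_F$ points. Let $F$ increase to $\T$ and use monotone convergence.
\end{proof}

We also use the following fact about a positive random variable $S$:
\begin{equation}\label{eq:weak}
\PP(S<x)\le x/a\ \text{ for all }x>0\quad\Longrightarrow\quad(\E S^{-1/2})^{-2}\ge a/4 .
\end{equation}
Indeed, $\E S^{-1/2}\le\int_0^\infty\min\{1,1/(ay^2)\}\,\dd y=2/\sqrt a$.

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Put $r_k=2^{-k}\rho/4$ for $k\ge1$. We begin with part (b).

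\emph{Part (b).} Fix $k,j\ge1$. Call $t$ eligible if $\lp_t(r_k)\ge2^{-j}$, and apply Lemma~\ref{lem:net} with $r=r_k$ and $a=2^{-j}$. Let $x=\delta^22^{-2k-5j-2}$. When $t$ is eligible, Markov's inequality gives $\PP(S_t(r_k)<x\mid\F_t)\le(2^jx)^{1/2}$. Hence
\[
\PP\big(S_t(r_k)<x\text{ for some }t\in\mathcal N_F\big)\le(2^jx)^{1/2}\,\E\,\#\mathcal N_F\le\delta2^{-k-j}.
\]
For eligible $t\in F$, the ball $B_{4r_k}(W_t)$ contains $B_{r_k}(W_u)$ for some $u\in\mathcal N_F$. The latter has $\mu_T$-measure at least $S_u(r_k)/2$. So, with probability at least $1-\delta2^{-k-j}$,
\begin{equation}\label{eq:level}
\mu_T(B_{4r_k}(W_t))\ge\delta^22^{-2k-5j-3}\quad\text{for all eligible }t\in F.
\end{equation}
The event \eqref{eq:level} decreases as $F$ increases, so the same holds with $\T$ in place of $F$. By a union bound, it holds for all $k,j$ with probability at least $1-\delta$.

Now fix $t\in\T$ and $r\in(0,\rho]$ with $\lp_t(r/8)>0$. Choose $k$ with $2^{-k}\rho<r\le2^{1-k}\rho$. Then $4r_k<r$, $r_k\ge r/8$ and $2^{-2k}\ge(r/\rho)^2/4$. Choose the least $j\ge1$ for which $t$ is eligible, so that $2^{-j}\ge\lp_t(r_k)/2$. Substituting into \eqref{eq:level} gives \eqref{eq:occ}.

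\emph{Part (a).} Now call $t$ eligible if $p_t(r_k)\ge2^{-j}$. Scanning a fixed enumeration of $\T$, choose a maximal $4r_k$-separated set $C_{k,j}$ of eligible points. By Lemma~\ref{lem:net}, $\E\,\#C_{k,j}\le2^{j+1}$. Let $\mu_{k,j}$ be uniform on $C_{k,j}$, or $\delta_{W_0}$ if that set is empty. Put $\mu=\sum_{k,j\ge1}2^{-k-j}\mu_{k,j}$, a probability measure on $\W$.

With probability at least $1-\delta$, we have $\#C_{k,j}\le2^{k+2j+1}/\delta$ for all $k,j$. On this event, maximality gives $\mu(B_{4r_k}(W_t))\ge\delta2^{-2k-3j-1}$ for all eligible $t$. This exceeds the right side of \eqref{eq:level}. As before, \eqref{eq:occ} follows with $\mu,p_t$ in place of $\mu_T,\lp_t$. Integrating over $r$,
\[
\Gamma^\rho(\mu,W_t)\le\sqrt{10\log2+2+2\log(1/\delta)}+8\sqrt5\,\mathcal I^\rho[p_t]\qquad(t\in\T).
\]
The points $W_t$ are dense in $\W$, which proves the first claim. The second follows by integrating the tail bound.

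\emph{Part (c).} Apply Lemma~\ref{lem:net} with all times eligible and $a=p(r)$. It shows that $\W$ is covered by at most $N$ balls of radius $4r$, where $\E N\le2/p(r)$. Let $A$ be the set of times $t<T$ spent in one of these balls. For $t\in A$ we have $TS_t(8r)\ge|A\cap[t,T)|$. So the times $t\in A$ with $S_t(8r)<x$ have measure at most $xT$. All the $S_t(8r)$ have the same law, and therefore
\[
\PP(S_0(8r)<x)=\frac1T\,\E\big|\{t<T:S_t(8r)<x\}\big|\le x\,\E N\le\frac{2x}{p(r)}.
\]
By \eqref{eq:weak}, $\lp(8r)\ge p(r)/8$.

The upper bound on $\E\gamma_2^\rho(\W)$ is part (a). For the lower bound, let $\mu=\mu_\W$ and $\nu=T^{-1}\int_{[0,T)}\delta_{W_t}\dd t$. For fixed $r$, put
\[
Y_1(w)=\frac{\mu(B_r(w))}{\nu(B_{2r}(w))},\qquad Y_2(w)=\frac{\nu(B_{2r}(w))}{p(2r)}.
\]
If $w\in B_r(y)$, then $B_r(y)\subset B_{2r}(w)$. So Tonelli's theorem gives
\[
\int Y_1\,\dd\nu=\int\mu(\dd y)\int_{B_r(y)}\frac{\nu(\dd w)}{\nu(B_{2r}(w))}\le1 .
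\]
Stationarity of the increments gives $\E\int Y_2\,\dd\nu\le2$. For $\nu$-almost every $w$,
\[
\sqrt{\log\frac1{p(2r)}}\le\sqrt{\log\frac1{\mu(B_r(w))}}+\sqrt{\log_+Y_1(w)}+\sqrt{\log_+Y_2(w)} .
\]
Integrate against $\nu$ and take expectations. Since $\log_+y\le y/e$, each of the last two terms contributes at most $1$. Averaging over $r\in(0,\rho]$ gives $\frac12\mathcal I^\rho[p]\le\E\int\Gamma^\rho(\mu,w)\,\nu(\dd w)+2\le\E\gamma_2^\rho(\W)+2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
By \eqref{eq:weak}, it suffices to show that $\PP(S_t(r)<x\mid\F_t)\le2\Lambda x$. We may assume $x<1/2$. Put $h=2xT$ and $m=|[0,h)|\ge h$. In both time settings, $\int_{[0,h)}u\,\dd u\le mh/2$. So the time in $[t,t+h)$ spent outside $B_r(W_t)$ has conditional mean at most $\Lambda mh/(2T)$. If $S_t(r)<x$, this time exceeds $m-h/2\ge m/2$. Markov's inequality bounds the probability by $\Lambda h/T=2\Lambda x$.
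\end{proof}

\subsection{Proof of Corollary~\ref{cor:tail} and Proposition~\ref{prop:one}}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
If \eqref{eq:occ} holds and $\lp_t$ has lower tail $(\alpha,c)$, then for $r\le\rho$,
\[
\log\frac1{\mu_T(B_r(W_t))}\le K\Big(\alpha+\log\frac e{c\delta}\Big)+(2+5\alpha)\log\frac\rho r .
\]
The average of $\log(\rho/r)$ over $(0,\rho']$ is $1+\log(\rho/\rho')$. By Jensen's inequality, for $\rho'\le\rho$,
\[
\Gamma^{\rho'}(\mu_T,W_t)^2\le K\Big((1+\alpha)\log\frac{e\rho}{\rho'}+\log\frac e{c\delta}\Big).
\]
Insert this into \eqref{eq:slow} and \eqref{eq:fast}, using $\delta/2$ in each of the two results. This proves (a).

For (b), Jensen's inequality gives $\mathcal I^\rho[p_t]\le\sqrt{\alpha+\log(1/c)}$. Combine Theorem~\ref{thm:kernel}(a) with \eqref{eq:slow} for $\mu_\W$. In both cases, the bound in expectation follows from \eqref{eq:mean} after integrating the tail bound on the geometric term.
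\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $r=\rho\sqrt{\alpha/n}$ and $a=c(r/\rho)^\alpha$. Put $\Phi(y)=\exp(ny^2/(64B^2)-J_1/2)$. By Cauchy--Schwarz and Lemma~\ref{lem:self},
\[
\E\int\Phi(\gap)\,\dd\mu_T\le\E\Big(\int e^{n\gap^2/(32B^2)}\dd\pi\Big)^{1/2}\le2 .
\]
Define the $\F_0$-measurable level $y>0$ by $\Phi(y)=4/(a\delta)$. For finite $F\subset\T$, let $\tau$ be the first $t\in F$ with $|\gap(W_t)|>y+2Lr$, or $\infty$ if there is none. The function $\gap$ is $2L$-Lipschitz. So on $\{\tau=t\}$ we have $\int\Phi(\gap)\,\dd\mu_T\ge2S_t(r)/(a\delta)$. Conditioning on $\F_t$ and summing over $t\in F$ gives $\PP(\tau<\infty)\le\delta$. Let $F$ increase to $\T$, and substitute the values of $y$ and $r$.
\end{proof}

\subsection{Proof of \eqref{eq:langevin}}\label{app:sde}

\emph{Information.} Condition on $X$, and fix times $0=t_0\le t_1\le t_2$. We delay the drift in a way that leaves $(W_{t_1},W_{t_2})$ unchanged. For $i=1,2$, set
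\[
\tilde b_u=2e^{-\lambda(t_i-u)}\,b_{2u-t_i}\qquad\text{for }\tfrac12(t_{i-1}+t_i)<u\le t_i,
\]
and set $\tilde b_u=0$ elsewhere. This process is progressively measurable, since $2u-t_i\le u$. The substitution $v=2u-t_i$ shows that
\[
\int_{t_{i-1}}^{t_i}e^{-\lambda(t_i-u)}\tilde b_u\,\dd u=\int_{t_{i-1}}^{t_i}e^{-\lambda(t_i-v)}b_v\,\dd v .
\]
Put $h=\tilde b/\sigma$ and $\tilde Z_t=Z_t+\int_0^th_u\,\dd u$. Then $W_{t_i}=\sigma\int_0^{t_i}e^{-\lambda(t_i-u)}\dd\tilde Z_u$ for $i=1,2$. Also $\int\|h_u\|^2\dd u\le J_0:=4G^2/(\lambda\sigma^2)$.

By Girsanov's theorem, $\tilde Z$ is a Brownian motion under the law $\tilde\PP$ given by $\dd\PP/\dd\tilde\PP=\exp(\int h\cdot\dd Z+\frac12\int\|h\|^2)$. This density is at most $e^{J_0}\exp(\int h\cdot\dd Z-\frac12\int\|h\|^2)$, so $D_2(\PP\|\tilde\PP)=\log\E[\dd\PP/\dd\tilde\PP]\le J_0$. By data processing, the law of $(W_{t_1},W_{t_2})$ given $X$ has divergence at most $J_0$ from the corresponding law for $b=0$. The latter does not depend on $X$. Since $e^{D_2}$ is jointly convex, averaging over two uniform times gives a two-point information $J\le J_0$ of $\mu_T$.

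\emph{Lower tail.} Given $\F_t$, the increment $W_{t+u}-W_t$ is the sum of a vector of norm at most $(\lambda\|W_t\|+G)u$ and a Gaussian vector with second moment at most $\sigma^2Du$. So for $r\le\rho$,
\[
\PP(\|W_{t+u}-W_t\|>r\mid\F_t)\le\frac uT\Big(\frac\rho r\Big)^2\Lambda_t,\qquad
\Lambda_t=1+\frac{2T(\lambda\|W_t\|+G)}\rho+\frac{4\sigma^2DT}{\rho^2}.
\]
By Lemma~\ref{lem:exit} and monotonicity in $r$, each $\lp_t$ has lower tail $(2,1/(8\Lambda_t))$.

Let $Y_t=\int_0^tb_u\,\dd u+\sigma Z_t$. Then $W_t=Y_t-\lambda\int_0^te^{-\lambda(t-u)}Y_u\,\dd u$. By Doob's inequality, with probability at least $1-\delta$,
\[
\sup_{t\le T}\|W_t\|\le2\sup_{t\le T}\|Y_t\|\le2GT+2\sigma\sqrt{DT/\delta}.
\]
On this event, $\Lambda_t\le15A^2/\sqrt\delta$ for all $t\in\T$. Corollary~\ref{cor:tail}(a) and continuity now give \eqref{eq:langevin}, after halving $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

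We define each loss on a finite subset of $\R^D$, where it is $1$-Lipschitz with values in $[0,1]$. The formula $\min\{1,\min_u(\ell(u,x)+\|w-u\|)\}$, with $u$ ranging over that subset, extends it to a loss satisfying \eqref{eq:BL}.

\paragraph{A two-state optimizer.}
Fix $r_0\in(0,1)$ and put $\kappa=r_0^\alpha$. In discrete time, assume $T\ge1/\kappa$. Let $w^0,w^1$ be $\F_0$-measurable points with $\|w^0-w^1\|\le r_0$. Let $\eta$ be a stationary Markov chain on $\{0,1\}$, independent of $(X,w^0,w^1)$. It jumps from $0$ at rate $1/T$ and from $1$ at rate $(1-\kappa)/(\kappa T)$. In discrete time these are jump probabilities. Then $\PP(\eta_t=1)=\kappa$. Set $W_t=w^{\eta_t}$.

The conditional probability of a jump within time $u$ is at most $u/(\kappa T)$, and a jump leaves $B_r(W_t)$ only if $r<r_0$. So Lemma~\ref{lem:exit} applies with $\Lambda=r^{-\alpha}$ for every $r\le1$, and the problem is $\alpha$-regular. The chain visits $1$ before time $T$ with probability at least $1-1/e$. Hence
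\begin{equation}\label{eq:gadget}
\mathcal G\ge\tfrac12\,\E|\gap(w^1)| .
\end{equation}

\paragraph{Parts (a) and (c).}
Let $\mathcal D$ be uniform on $\{\pm1\}^N$, where $N\ge2$, and let $e_1,\dots,e_N$ be the standard basis of $\R^N$. Put $\ell(0,x)=\frac12$ and $\ell(r_0e_j,x)=\frac12+\frac12r_0x_j$. Let $\bar X$ be the sample mean. Take $w^0=0$ and $w^1=r_0e_j$, where $j$ maximizes $|\bar X_j|$.

By the Paley--Zygmund inequality and symmetry, a sum of $k$ independent signs is at least $\sqrt k/2$ with probability at least $3/32\ge e^{-3}$. Split the sample into $m=\lceil\min\{\log N,n\}/3\rceil$ blocks, each of size at least $n/(2m)$. This shows that $\PP(\bar X_j\ge\sqrt{m/(8n)})\ge e^{-3m}\ge e^{-3}/N$. The coordinates of $\bar X$ are independent, so \eqref{eq:gadget} gives
\[
\mathcal G\ge K^{-1}r_0\sqrt{\min\{\log N,n\}/n}.
\]

For (a), take $r_0=\frac12$ and $N=\lceil e^I/\kappa\rceil$. Let $Q$ give mass $\frac12$ to $(0,0)$. Let it give mass $1/(6N)$ to each of $(0,r_0e_j)$, $(r_0e_j,0)$ and $(r_0e_j,r_0e_j)$, for $j\le N$. Given $X$, each of these $3N$ pairs has probability at most $\kappa$. So the density with respect to $Q$ is at most $\max\{2,6N\kappa\}\le12e^I$, and $J\le I+3$.

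For (c), take $r_0=n^{-1/\alpha}$ and $N=2^n$, so that $\kappa=1/n$. Since $\eta$ is independent of $X$, the information $I_1(X,(W_t,W_u))$ is at most the conditional entropy of $(W_t,W_u)$ given $\eta$. This is at most $2\kappa\log N\le2$.

\paragraph{Part (b).}
We build a space in which a uniform point is one short step from a point that overfits. We then correct the marginal law exactly. Let $m=n/\alpha$, which we may assume to be larger than any given universal constant. Let $M$ be the least even integer with $M\ge4\sqrt{m/\log m}$. Then $M\ge6$ and $M^2\le n$. Put $r_0=2/\sqrt M$.

\emph{Step 1: the space and the loss.} Let $V=\{-1,0,1\}^n$. Consider the group $\mathbb G=\mathbb Z_M^V$, with generators $e_v$ for $v\in V$ and uniform law $\pi$. Let $|w-w'|_1$ be the sum of the cyclic distances between coordinates. Map each coordinate $k\in\mathbb Z_M$ to $\sqrt{2/M}$ times the indicator vector of the arc $\{k,\dots,k+M/2-1\}$. This embeds $\mathbb G$ in Euclidean space of dimension $M3^n$, with
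\[
\|w-w'\|^2=4|w-w'|_1/M .
\]
In particular, $w$ and $w+e_v$ are at distance $r_0$.

Define the surjective homomorphism $\theta:\mathbb G\to\mathbb Z_M^n$ by $\theta(w)=\sum_vw_v\,v$, and let $g(k)=\cos(2\pi k/M)$. A data point is a uniform pair $(i,\xi)\in\{1,\dots,n\}\times\{\pm1\}$, and
\[
\ell(w,(i,\xi))=\tfrac12+\tfrac12\,\xi\,g(\theta_i(w)).
\]
Each generator changes $\theta_i$ by at most $1$. So the losses at $w$ and $w'$ differ by at most $\min\{1,4|w-w'|_1/M\}\le\|w-w'\|$.

Let $y_i$ be the sum of the signs of the sample points with index $i$, and let $z_i=\operatorname{sign}y_i\in\{-1,0,1\}$. Then
\[
\gap(w)=\frac1{2n}\sum_iy_i\,g(\theta_i(w)),\qquad\sum_i|y_i|\le n,\qquad\E\sum_iy_i^2=n .
\]
Each index occurs exactly once with probability $(1-1/n)^{n-1}\ge1/e$. Hence $\E\sum_i|y_i|\ge n/e$.

\emph{Step 2: one short step.} Condition on $X$. On $\{0,\dots,M-1\}$, consider the probability mass function $f_i(k)=(1+z_ig(k)/M)/M$. Its distribution function is within $1/M$ of the uniform one. So the quantile coupling of the two laws moves each point by at most $1$.

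Draw $u^0\sim\pi$. The coordinates $\theta_i(u^0)$ are independent and uniform. Apply the quantile couplings independently, using only $\theta(u^0)$ and fresh randomness. This gives $v\in V$ such that $\theta(u^0)+v$ has law $\bigotimes_if_i$. Put $u^1=u^0+e_v$, so that $\theta(u^1)=\theta(u^0)+v$ and $\|u^1-u^0\|=r_0$. Translating $u^0$ by an element of $\ker\theta$ preserves the law of $(u^0,v)$. Hence the law of $u^1$ is uniform on each fiber of $\theta$, and its density with respect to $\pi$ is
\[
h(w)=\prod_i\big(1+z_i\,g(\theta_i(w))/M\big).
\]

\emph{Step 3: truncation.} Under the uniform law, $g$ has mean $0$ and second moment $\frac12$. Let $A=\{h(u^1)\le1/\kappa\}$, where $\kappa=r_0^\alpha\le(\log m/m)^{\alpha/4}$. By Markov's inequality,
\[
\PP(A^c\mid X)\le\kappa\int h^2\dd\pi\le\kappa\,e^{n/(2M^2)}\le\big((\log m)^{1/4}m^{-7/32}\big)^\alpha\le(8e)^{-2},
\]
because $m$ is large and $\alpha\ge1$. Given $X$, the variable $\gap(u^1)$ has mean $\sum_i|y_i|/(4nM)$ and variance at most $\sum_iy_i^2/(4n^2)$. Therefore
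\[
\E\gap(u^1)\ge\frac1{4eM},\qquad\E\gap(u^1)^2\le\frac1{16M^2}+\frac1{4n}\le\frac1{M^2}.
\]
By Cauchy--Schwarz, $\E[\gap(u^1)\ind_A]\ge1/(8eM)$.

\emph{Step 4: exact independence.} Let $A'$ be the event that $A$ occurs and an independent fair coin shows heads. Define the subprobability measure
\[
\nu_X=(1-\kappa)\,\PP(u^0\in\cdot\,,A'\mid X)+\kappa\,\PP(u^1\in\cdot\,,A'\mid X).
\]
The first summand is at most $\pi/2$. By the definition of $A$, so is the second. Thus $\nu_X\le\pi$, and $\nu_X$ has total mass $\PP(A'|X)\le\frac12$.

On $A'$, set $(w^0,w^1)=(u^0,u^1)$. Off $A'$, let $w^0=w^1$ be a fresh draw from $(\pi-\nu_X)/(1-\PP(A'|X))$. Run the two-state optimizer. For every $t$, the law of $W_t$ given $X$ is $\nu_X+(\pi-\nu_X)=\pi$. So $W_t$ is independent of $X$. Finally, by \eqref{eq:gadget},
\[
\mathcal G\ge\frac14\,\E[\gap(u^1)\ind_A]\ge\frac1{32eM}\ge K^{-1}\sqrt{\frac{\alpha\log(n/\alpha)}n}.
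\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
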